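# A RANDOM LIMIT FOR RUBIN'S VARIANCE ESTIMATOR UNDER MULTIPLY ROBUST IMPUTATION WITH A FIXED NUMBER OF DONORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Multiply robust nonparametric multiple imputation reduces its working models to two scores, refits them on a bootstrap sample, and draws each donor from $H$ nearest neighbors. Its theory lets $H$ diverge, but it is used with $H$ near three. We derive its limit for fixed $H$, assuming a bounded outcome, one correct working model, and smooth, regularly estimated scores with a bounded joint density. The completed-data estimates behave like noisy evaluations of one stationary Gaussian field at independent Gaussian points. As a result, Rubin's variance estimator, multiplied by the sample size, has a nondegenerate random limit. This holds even if the number of imputations diverges and both scores are correctly specified. With a fixed number of two or more imputations, the pooled estimator is not asymptotically normal, but subsampling gives valid intervals. We also study a jittered procedure with a single donor. If both scores are correct, then as the sample size and the number of imputations grow, followed by the amount of jitter, it attains the efficiency bound and Rubin's formula overstates its variance by less than 3%.

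**Key words and phrases:** Bootstrap, Gaussian random field, missing data, multiple imputation, multiple robustness, variance estimation.

## 1. Introduction

Multiple imputation (Rubin (1987)) lets an analyst treat missing values with complete-data tools. Several completed files are analyzed, and the spread of the resulting estimates measures the uncertainty due to nonresponse. Rubin's variance estimator can be biased (Meng (1994); Robins and Wang (2000)). In the existing theory, however, its Monte Carlo error is the only obstacle to its stability: with many units and many imputations, the rescaled estimator settles at a constant, right or wrong.

To reduce the dependence on an imputation model, Long, Hsu and Li (2012) matched nonrespondents to bootstrapped respondents on a predicted outcome and a propensity score. Chen and Haziza (2019) made this procedure multiply robust in the sense of Han and Wang (2013), by compressing any number of working models into the same two scores. We call their procedure MRM. Its theory requires the number $H$ of neighbors to grow faster than $\log n$. The authors recommend $H$ between two and six, together with Rubin's formula, which they support by simulation. We ask what Rubin's estimator converges to when the procedure is run in this way.

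The compression to exactly two scores is what makes the answer unusual. Neighbors in $d$ dimensions are about $n^{-1/d}$ apart, and a bootstrap refit moves the scores by about $n^{-1/2}$. The two scales agree only for $d=2$. Each imputation then rearranges some of the matches and keeps the others. We prove that the matching error, as a function of the fitted parameter, converges to a nonconstant Gaussian field. The data supply one realization of this field, and every imputation samples that same realization. Its randomness therefore remains in the between-imputation variance, however many imputations are made.

The closest results concern matching estimators. Abadie and Imbens (2006) and Chen and Han (2026) treat a fixed number of matches on known covariates. Abadie and Imbens (2016) allow an estimated propensity score with discretized coefficients. Yang and Zhang (2023) and Zeng et al. (2026) obtain normal limits for bias-corrected matching on estimated propensity and prognostic scores. These are limits for a single matching, whereas Rubin's estimator depends on the joint law of many matchings made with different fitted scores. The bootstrap fails for a fixed number of matches (Abadie and Imbens (2008)) and works for a diverging number (Lin and Han (2024)), in both cases with known matching variables. Yu, D'Agostino McGowan and Williamson (2026) propose an approximate variance estimator for imputation by matching on one score. Gaussian process limits for local functionals of moving points appear in Onaran, Bobrowski and Adler (2023). To our knowledge, the joint limit of the imputations and the randomness of Rubin's estimator are new.

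Section 2 fixes the notation, and Section 3 describes the procedure and a modification of it. Section 4 states the results, and Section 5 compares them with the published simulations. The conditions and proofs are in the Appendix.

## 2. Basic Setup

We observe independent copies $O_i=(X_i,R_i,R_iY_i)$, $i=1,\dots,n$, and wish to estimate $\mu_0=E(Y)$. Let $s_r$ be the set of respondents ($R_i=1$) and $s_m$ the set of nonrespondents, also called recipients. The outcome is missing at random. Write $p(X)=\Pr(R=1\mid X)$, $m(X)=E(Y\mid X)$, and $\sigma^2(X)=V(Y\mid X)$.

The MRM procedure forms a weighted average $m(x;\theta)$ of the outcome models and a weighted average $p(x;\theta)$ of the propensity models, and standardizes both. For a fixed $0<\lambda<1$, its distance is the Euclidean distance between values of

$$S(x;\theta)=\left(\lambda^{1/2}\,\frac{m(x;\theta)-\bar m}{\sigma_m},\ (1-\lambda)^{1/2}\,\frac{p(x;\theta)-\bar p}{\sigma_p}\right)^{\top}.$$

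Here $\theta\in\mathbb R^k$ collects everything that is estimated: the model coefficients, the averaging weights, and $\bar m,\bar p,\sigma_m,\sigma_p$. Its estimator $\hat\theta$ has limit $\theta^*$ and influence function $\varphi$, and $\Sigma=V(\varphi)$. Standardization means in particular that

$$\sum_{i=1}^n S(X_i;\hat\theta)=0. \tag{2.1}$$

Let $Z=S(X;\theta^*)$ have density $f$, and let $D=\partial S(X;\theta^*)/\partial\theta^\top$. Define

$$\mu(s;\theta)=E\{Y\mid S(X;\theta)=s,R=1\},\qquad \mu(z)=\mu(z;\theta^*),\qquad \epsilon=Y-\mu(Z).$$

Put $\pi(z)=\Pr(R=1\mid Z=z)$, $f_1=\pi f$, $f_0=(1-\pi)f$, and $r=f_0(Z)/f_1(Z)$. Finally, let

$$b_1=E\{(1-R)\,\partial_\theta\mu(Z;\theta^*)\},\qquad b_2=E\{(1-R)\,D^\top\partial_s\mu(Z;\theta^*)\},$$

$$\sigma_0^2=V\Big\{\mu(Z)+\frac{R\epsilon}{\pi(Z)}+(b_1+b_2)^\top\varphi\Big\},\qquad U_0=V\{\mu(Z)\}+E\Big\{\frac{R\epsilon^2}{\pi(Z)}\Big\}.$$

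The quantity $\sigma_0^2$ is the variance in Theorem 2 of Chen and Haziza (2019), written for our enlarged $\theta$.

## 3. The Imputation Procedures

The $l$th MRM imputation, $l=1,\dots,L$, is obtained as follows.

**(Step 1).** Draw a bootstrap sample of size $n$, in which unit $j$ has $W_j^{(l)}$ copies, and compute the refitted parameter $\hat\theta^{(l)}$.

**(Step 2).** Give each copy of respondent $j$ the score $S(X_j;\hat\theta^{(l)})$, and give recipient $i$ the score $S(X_i;\hat\theta)$.

**(Step 3).** Impute each recipient with the outcome of one of its $H$ nearest copies, chosen at random. Ties are broken by label.

Let $\hat\mu^{(l)}$ be the mean of the completed file, and let $U^{(l)}$ be its sample variance divided by $n$. The pooled estimator $\hat\mu_{MRM}$ is the average of the $\hat\mu^{(l)}$. With $B_L$ denoting their sample variance, Rubin's estimator is

$$\hat V_{MRM}=\frac1L\sum_{l=1}^L U^{(l)}+\Big(1+\frac1L\Big)B_L .$$

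We also consider a *jittered procedure*. It has a constant $\tau\ge0$ and replaces Step 2 with the following.

**(Step 2′).** Give all copies of respondent $j$ the score $S(X_j;\hat\theta^{(l)})+\tau n^{-1/2}\zeta_j^{(l)}$, where the $\zeta_j^{(l)}$ are independent and uniform on the unit disc. Give recipient $i$ the score $S(X_i;\hat\theta^{(l)})$.

## 4. Asymptotic Properties

Throughout, $H\ge1$ is fixed. Let $W$ and $\Pi_j$ be independent Poisson variables with means $1$ and $j$, and set

$$w_j=\frac1HE\min\{W,(H-\Pi_{j-1})_+\},\qquad \kappa(w)=\frac1H\sum_{j\ge0}E\min\{w,(H-\Pi_j)_+\}.$$

The weight $w_j$ is the limiting probability that the $j$th nearest respondent is the donor, so $\sum_{j\ge1}w_j=E\kappa(W)=1$. Such weights are familiar from bagging (Hall and Samworth (2005)). Let $\rho_H=E\{(W-1)\kappa(W)\}$.

Next, add a point at the origin to a planar Poisson process of unit intensity, and give all points independent Poisson(1) numbers of copies. Let $\mathcal V$ be the integral over $u\in\mathbb R^2$ of the probability that Step 3, applied at $u$, selects the added point. Put $\gamma_H=E(\mathcal V^2)$.

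For each $z$, take a Poisson process $\{x_j\}$ of constant intensity $f_1(z)$. Mark its points independently by $(\epsilon_j,D_j)$, drawn from the law of $(\epsilon,D)$ given $Z=z$ and $R=1$. Move $x_j$ to $x_j+D_jh$, rank the moved points by their distance from $u$, and let $\bar\epsilon_z(u,h)=\sum_jw_j\epsilon_{(j)}$. Define $c_z(u,h)=E\{\bar\epsilon_z(0,0)\bar\epsilon_z(u,h)\}$ and

$$\Gamma(h)=E\Big[(1-R)\Big\{c_Z(0,h)+f_0(Z)\int c_Z(u,h)\,du\Big\}\Big]-E(Rr^2\epsilon^2). \tag{4.1}$$

Theorem 1 gives the joint limit of the MRM imputations.

**Theorem 1.** *Assume conditions* (C1)–(C5) *in Appendix A. For fixed $H$ and $L$, $nU^{(l)}\to^pU_0$ and*

$$\big\{n^{1/2}(\hat\mu^{(l)}-\mu_0)\big\}_{l\le L}\ \to^d\ \big\{N_0+N_l+G(h_l)\big\}_{l\le L}. \tag{4.2}$$

*Here $N_0,G,(N_1,h_1),(N_2,h_2),\dots$ are independent, $N_0\sim N(0,\sigma_0^2)$, and $G$ is a centered, continuous, stationary Gaussian field on $\mathbb R^k$ with covariance function $\Gamma$. The pairs $(N_l,h_l)$ are centered normal. With $\omega=E(Rr\epsilon\varphi)$, they satisfy $V(h_l)=\Sigma$, $\mathrm{Cov}(h_l,N_l)=\Sigma b_1+\rho_H\omega$, and*

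$$v:=V(N_l)=E[R\epsilon^2\{r+(\gamma_H-1)r^2\}]+2\rho_Hb_1^\top\omega+b_1^\top\Sigma b_1-\Gamma(0). \tag{4.3}$$

The proof is in Appendices B and C. Write $\Gamma_{ll'}=\Gamma(h_l-h_{l'})$ and $\bar\Gamma=E(\Gamma_{12})$. The next two theorems describe the pooled estimator and Rubin's estimator.

**Theorem 2.** *Assume* (C1)–(C5). *For fixed $H$ and $L$, $n^{1/2}(\hat\mu_{MRM}-\mu_0)$ converges in distribution to a centered normal scale mixture with random variance*

$$V_L=\sigma_0^2+\frac vL+\frac1{L^2}\sum_{l,l'\le L}\Gamma_{ll'}.$$

*The limit is continuous. It is not normal for any $L\ge2$.*

**Theorem 3.** *Assume* (C1)–(C5). *Let $H$ be fixed and let $L=L_n\to\infty$ at any rate. Then*

$$\big(n^{1/2}(\hat\mu_{MRM}-\mu_0),\ n\hat V_{MRM}\big)\to^d(N_0+\bar G,\ U_0+B),$$

*where $\bar G=E\{G(h_1)\mid G\}$ and $B=V\{N_1+G(h_1)\mid G\}$. The first coordinate is $N(0,\sigma_0^2+\bar\Gamma)$, with $\bar\Gamma>0$. The variable $B$ has a Lebesgue density, and*

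$$E(B)=v+\Gamma(0)-\bar\Gamma,$$

$$V(B)=4E(N_1N_2\Gamma_{12})+2\{E(\Gamma_{12}^2)-2E(\Gamma_{12}\Gamma_{13})+\bar\Gamma^2\}>0 .$$

*There is no sequence $L_n\ge2$, bounded or not, for which $n\hat V_{MRM}$ converges in probability to a constant.*

Both theorems are proved in Appendix D.

**Remark 1.** Theorem 3 includes the case in which both scores are correctly specified. It implies that no nonrandom correction factor makes Rubin's estimator consistent. It does not contradict Theorem 2 of Chen and Haziza (2019), which concerns a diverging $H$.

Valid intervals are still available when only one working model is correct. Let $n_0\to\infty$ with $n_0/n\to0$. Rerun the procedure on all subsamples of size $n_0$, and let $\hat q_\alpha$ be the $\alpha$-quantile of the resulting values of $n_0^{1/2}(\hat\mu_{\rm sub}-\hat\mu_{MRM})$.

**Corollary 1.** *Under* (C1)–(C5), *with $H$ and $L$ fixed, the interval*

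$$[\hat\mu_{MRM}-n^{-1/2}\hat q_{1-\alpha/2},\ \hat\mu_{MRM}-n^{-1/2}\hat q_{\alpha/2}]$$

*covers $\mu_0$ with probability tending to $1-\alpha$.*

This follows from Theorem 2 and Theorem 2.1 of Politis and Romano (1994), by which subsampling is valid for any root-$n$ statistic of i.i.d. data with a continuous limit law. The randomization is covered by attaching independent seeds to the observations.

Theorem 4 shows that jitter removes the field $G$. Let $V_{\rm eff}=V\{m(X)\}+E\{\sigma^2(X)/p(X)\}$ be the semiparametric efficiency bound.

**Theorem 4.** *Assume* (C1)–(C5), *and use the jittered procedure with $H$ and $\tau$ fixed and $L_n\to\infty$. The pooled estimator is asymptotically normal around $\mu_0$ with some variance $\sigma^2_\tau$, and $n$ times Rubin's estimator converges in distribution to some $T_\tau$. As $\tau\to\infty$, $\sigma^2_\tau\to\sigma_0^2$ and $T_\tau$ converges in probability to a constant $T$. If both alternatives in* (C5) *hold, then*

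$$\sigma_0^2=V_{\rm eff},\qquad T=V_{\rm eff}+(\gamma_H-2)\,E\Big[\frac{\sigma^2(X)\{1-p(X)\}^2}{p(X)}\Big]. \tag{4.4}$$

The proof is in Appendix E.

**Remark 2.** For $H=1$, $\mathcal V$ is zero with probability $e^{-1}$. Otherwise, it is the area of a typical Voronoi cell at intensity $1-e^{-1}$. At unit intensity this area has second moment $1.280$ (Gilbert (1962)), so

$$\gamma_1=1.280/(1-e^{-1})\approx2.025.$$

(We use this classical value; Table 1 of Chen and Han (2026) lists a smaller one.) The expectation in (4.4) is at most $V_{\rm eff}$, and hence $1<T/V_{\rm eff}<1.03$. Exactness would require the resample to retain 64.0% of the respondents, and the bootstrap retains 63.2%.

## 5. Comparison with the Published Simulation Study

We ran no new simulations, but the tables of Chen and Haziza (2019), with $H=3$, $L=5$, and $\lambda=0.5$, allow a partial check. It is informal, because their variables are unbounded.

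In their design, the error variance is $1$, whereas $\sigma_m^2\approx1314$. Setting $\epsilon=0$ in Theorem 1 gives $G=0$ and $\sigma_0^2=U_0=\sigma_m^2$. Only the refitted standardization then contributes to $v$. If $\tilde Z$ denotes the standardized value of $m(X)$, then

$$b_1^\top\varphi=\sigma_m\big[\Pr(R=0)\tilde Z+E\{(1-R)\tilde Z\}(\tilde Z^2-1)/2\big].$$

Here $\Pr(R=0)=0.5$ and $E\{(1-R)\tilde Z\}\approx0.138$, so $v\approx0.26\sigma_m^2$. Table 1 compares the resulting predictions with the reported values. This design says nothing about the size of $V(B)$, because $G$ is negligible in it.

Table 1. MRM with all four models, relative to correctly specified parametric imputation.

| Ratio | Predicted | Reported |
|---|---|---|
| Standard error | $(1+0.26/5)^{1/2}=1.026$ | $0.892/0.871=1.024$ |
| Interval length | about $(1+1.2\times0.26)^{1/2}=1.15$ | $3.79/3.38=1.12$ |

## Appendix

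### A: Regularity conditions

**(C1).** $Y$ is bounded. Almost surely, $\sigma^2(X)>0$ and $p_0\le p(X)<1$, for a constant $p_0>0$.

**(C2).** On a ball $\Theta$ around $\theta^*$, $S(X;\theta)$ and its first two derivatives in $\theta$ are bounded, and $S(X;\theta)$ has a uniformly bounded density on $\mathbb R^2$.

**(C3).** A version of $\mu(s;\theta)$ is Lipschitz on $\mathbb R^2\times\Theta$ and almost surely differentiable at $(Z,\theta^*)$.

**(C4).** For a centered, square-integrable $\varphi$,

$$n^{1/2}(\hat\theta-\theta^*)=n^{-1/2}\sum_j\varphi(O_j)+o_p(1),$$

$$n^{1/2}(\hat\theta^{(l)}-\hat\theta)=n^{-1/2}\sum_j(W_j^{(l)}-1)\varphi(O_j)+o_p(1).$$

Each moment of $n^{1/2}\min(1,|\hat\theta-\theta^*|+|\hat\theta^{(l)}-\theta^*|)$ is bounded in $n$.

**(C5).** Either $m(X)$ is an affine function of the first coordinate of $Z$, or $p(X)$ is an affine function of the second.

Condition (C5) holds if one working model is correct and the limiting predictions in its class are linearly independent. It gives $E\mu(Z)=\mu_0$. Condition (C4) is the usual behavior of smooth, bounded estimating equations with a well-separated, nonsingular root. The density $f$ need not be continuous or bounded away from zero.

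### B: Uniform approximations

We treat both procedures together, with $\tau=0$ for MRM. This appendix concerns one imputation.

Let $t=(h,g)\in\mathcal T=[-A,A]^{2k}$, where $A\le n^{1/4}$ is a positive integer, and put $\theta_h=\theta^*+n^{-1/2}h$. Assign the positions

$$P_j(t)=n^{1/2}S(X_j;\theta_h)+\tau\zeta_j\quad(j\in s_r),\qquad P_i(t)=n^{1/2}S(X_i;\theta_g)\quad(i\in s_m).$$

They are uniformly Lipschitz in $t$, and each lies within $A_1=CA$ of the unit's value of $n^{1/2}Z$. Below, $\|\cdot\|_q$ is the $L^q$ norm, for arbitrary $q\ge4$. We write $x\lesssim y$ if $x\le CA^Cy$, where $C$ may depend on $q$, but not on $n$, $A$, $t$, or the truncation level $M\ge1$.

Recipient $i$ draws a rank $\nu_i$ uniformly from $\{1,\dots,H\}$. Let $J_i(t)$ be the owner of its $\nu_i$th nearest copy, let $d_i(t)=P_{J_i(t)}(t)-P_i(t)$, and let $K_j(t)=\#\{i:J_i(t)=j\}$. A recipient with no such copy is omitted from all sums. In the actual sample this has exponentially small probability, and we ignore it.

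Let $\epsilon_j(t)=Y_j-\mu\{S(X_j;\theta_h);\theta_h\}$ and $\phi=\mu(Z)+R\epsilon-\mu_0$. The error of the completed mean, multiplied by $n^{1/2}$, is

$$\Delta(t)=n^{-1/2}\sum_j\phi(O_j)+\xi(t)+\beta(t), \tag{B.1}$$

where

$$\xi(t)=n^{-1/2}\sum_{j\in s_r}K_j(t)\epsilon_j(t),\qquad \beta(t)=n^{-1}\sum_{i\in s_m}\beta_i(t),$$

$$\beta_i(t)=n^{1/2}\big[\mu\{S(X_{J_i(t)};\theta_h);\theta_h\}-\mu(Z_i)\big].$$

By (C3), $|\beta_i(t)|\lesssim1+|d_i(t)|$. A superscript $M$ means that only recipients with $|d_i(t)|\le M$ are counted.

Let $\mathcal F_t$ contain the response indicators, all auxiliary randomization, the recipients' covariates, and the respondents' scores $S(X_j;\theta_h)$. Given $\mathcal F_t$, the matches at $t$ are fixed, and the $\epsilon_j(t)$ are independent, bounded, and centered. Hoeffding's inequality gives, for $\mathcal F_t$-measurable $a_j$,

$$\Big\|\sum_ja_j\epsilon_j(t)\Big\|_q\le C\Big\|\Big(\sum_ja_j^2\Big)^{1/2}\Big\|_q. \tag{B.2}$$

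In the *Poisson model*, the sample size $n'$ is Poisson($n$) and the $W_j$ are independent Poisson(1) variables. Conditioning on $n'=\sum_jW_j=n$, an event of probability at least $1/(Cn)$, recovers the actual model. We use the Mecke formula, which computes the mean of a sum over points, or pairs of points, by adding these points to the process and integrating against the intensity (Last and Penrose (2017, Chap. 4)).

Call a respondent *active* if $W_j\ge1$. An active respondent $j$ is a *candidate* for recipient $i$ if fewer than $H$ active respondents $j'$ satisfy

$$n^{1/2}|Z_{j'}-Z_i|<n^{1/2}|Z_j-Z_i|-4A_1.$$

For every $t\in\mathcal T$, the $H$ nearest copies belong to candidates. Let $K_j^+$ be the number of recipients for which $j$ is a candidate. Put $d_i^+=\sup_t|d_i(t)|$, $F_M=\#\{i:d_i^+>M\}$, and $\Psi_M=n^{-1}\sum_id_i^+1(d_i^+>M)$.

**Lemma 1.** *In the Poisson model,*

$$E\sum_j(K_j^+)^q\lesssim n,\qquad \|F_M\|_q\lesssim n/M^2,\qquad \|\Psi_M\|_q\lesssim1/M.$$

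*In both models, $\|\max_jK_j^+\|_q\lesssim n^\eta$ and $\|\Psi_M\|_q\lesssim n^\eta/M$, for each fixed $\eta>0$.*

*Proof.* In the Poisson model, given the $Z$'s, the units are independently active respondents, each with probability at least $p_0(1-e^{-1})$.

We adapt the cone argument of Stone (1977). Use the coordinates $n^{1/2}Z$, place an added respondent $j$ at the origin, and divide the plane into twelve cones of $30^\circ$. If $x$ and $u$ lie in one cone and $10A_1<|x|\le|u|$, then

$$|u-x|\le|u|-|x|+2|x|\sin15^\circ<|u|-4A_1.$$

Thus a recipient counted in $K_j^+$ either lies in the disc of radius $10A_1$, or precedes the $H$th active respondent outside this disc in its cone. The first count is Poisson with mean $O(A^2)$. The others are dominated by fixed negative binomial variables. This proves the first bound.

For $M\le4A_1$, use $F_M\le n'$. For $M>Cn^{1/2}$, $F_M=0$. Otherwise, cover the range of $n^{1/2}Z$ with $O(n/M^2)$ squares of diameter $M/2$. A recipient with $d_i^+>M$ lies in a square with fewer than $H$ active respondents. The number of units in a square, multiplied by the indicator of that event, has a uniform exponential tail. Minkowski's inequality bounds $F_M$, and summing over the levels $2^aM$, $a\ge0$, bounds $\Psi_M$.

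Taking the maximum of the $K_j^+$, or passing to the actual model, costs a factor $Cn^{1/q}$. Since $q$ is arbitrary, the last claims follow. ∎

Let $\mathcal T_n$ be the dyadic grid in $\mathcal T$ with mesh in $(n^{-4}/2,n^{-4}]$, and let $[t]$ denote rounding down to this grid. A maximum over $\mathcal T_n$ costs a factor $|\mathcal T_n|^{1/q}\lesssim n^{8k/q}$ in $L^q$.

**Lemma 2.** *The actual process $\Delta$ and its Poisson version $\tilde\Delta$ can be coupled so that*

$$\Big\|\sup_{t\in\mathcal T}|\Delta(t)-\tilde\Delta([t])|\Big\|_q\lesssim n^{-1/6}.$$

*Proof.* We first round $t$ in the actual model. A *near tie* at a grid point consists of a recipient and two distinct respondents whose distances from it differ by at most $Cn^{-4}$. By (C2), three given units form a near tie with probability $O(n^{-4})$. The probability that some grid point has $a$ disjoint near ties is therefore at most $|\mathcal T_n|(C/n)^a$. This is $\lesssim n^{-q}$ for a large constant $a$, and $|\Delta|\le Cn^{1/2}$ always.

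Outside this event, a maximal disjoint family of near ties at $[t]$ covers at most $3a$ units. If $J_i(t)\ne J_i([t])$, then two candidates of $i$ change order. Together with $i$ they form a near tie, which must meet the family. Hence at most $3a(1+\max_jK_j^+)$ recipients change donor. Because $Y$ is bounded, the supremum of the rounding error has norm $\lesssim n^{\eta-1/2}$.

To couple the models, use one sequence of units, ranks, and jitters. Generate the multiplicities of the first $n$ units from one sequence of uniform draws on $\{1,\dots,n\}$. Stop after $n$ draws in the actual model, and after $n''$ draws in the Poisson model, where $n''$ is an independent Poisson($n$) variable. Further units receive fresh multiplicities.

At most $n_c=|n'-n|+|n''-n|$ units differ between the models, and $\|n_c\|_q\le Cn^{1/2}$. A recipient keeps its donor unless it, or one of its candidates in either model, is such a unit. Thus at most $n_c(1+2K^*)$ recipients are affected, where $K^*$ is the largest $K_j^+$ in the two models. It follows that

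$$\sum_j\{K_j(t)-\tilde K_j(t)\}^2\le2K^*n_c(1+2K^*),$$

$$|\beta(t)-\tilde\beta(t)|\lesssim n^{-1}Mn_c(1+2K^*)+\Psi_M+\tilde\Psi_M.$$

Take $M=n^{1/4}$. By (B.2) and Lemma 1, the last two terms of (B.1) change by $\lesssim n^{-1/5}$ in every $L^q$. The first term changes by $O(n^{-1/4})$. Now take the maximum over $\mathcal T_n$, with $q$ large. ∎

From here until the end of Step 4 in Appendix C, we work in the Poisson model and omit tildes, unless stated otherwise.

**Lemma 3.** *Let $|\psi_i|\le1$, where $\psi_i$ is determined by recipient $i$ and the units with $n^{1/2}|Z_j-Z_i|\le M+2A_1$. If $E\sum_i|\psi_i|\le n\delta$, then*

$$\Big\|n^{-1/2}\Big(\sum_i\psi_i-E\sum_i\psi_i\Big)\Big\|_q\lesssim M^2(\delta^{1/4}+n^{-1/4}).$$

*Proof.* Partition the rescaled plane into squares $Q$ of side $3(M+2A_1)$, and let $\psi_Q$ be the sum of the $\psi_i$ in $Q$. These sums are independent within each of the four parity classes of squares. Also, $|\psi_Q|$ is at most the number of units in $Q$. These numbers are Poisson, with means that are $\lesssim M^2$ and sum to $n$. Therefore $\sum_QE|\psi_Q|^a\lesssim nM^{2a-2}$ for $a\ge1$, and

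$$\sum_QE\psi_Q^2\le\Big(\sum_QE|\psi_Q|\Big)^{1/2}\Big(\sum_QE|\psi_Q|^3\Big)^{1/2}\lesssim nM^2\delta^{1/2}.$$

Apply Rosenthal's inequality in each class. ∎

**Lemma 4.** *We have $\|\xi(t)-\xi^M(t)\|_q\lesssim M^{-1/2}$ and $\|\max_{\mathcal T_n}|\xi|\|_q\lesssim1$. For fixed $A$, the process $t\mapsto\xi([t])$ is asymptotically equicontinuous.*

*Proof.* Lemma 1 and Hölder's inequality give $\|n^{-1}\sum_j(K_j^+)^3\|_q\lesssim1$. Hence $\|\xi(t)\|_q\lesssim1$ by (B.2). The first claim follows from (B.2), Lemma 1, and

$$\sum_j\{K_j(t)-K_j^M(t)\}^2\le F_M^{1/2}\Big\{\sum_j(K_j^+)^3\Big\}^{1/2}.$$

Let $\delta=|t-t'|+n^{-1}\le1$. A truncated match can differ between $t$ and $t'$ in only two ways. Either some respondent's distance at $t$ is within $C\delta$ of $M$, or two distances below $M+C\delta$ are within $C\delta$ of each other. The respondents' positions form a Poisson process of bounded intensity, so this has probability $O(M^3\delta)$. In addition, $|\epsilon_j(t)-\epsilon_j(t')|\le C\delta$ and $E\xi^M(t)=0$. Lemma 3 and the first claim give

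$$\|\xi(t)-\xi(t')\|_q\lesssim M^{-1/2}+M^3\delta^{1/4}.$$

With $M=\delta^{-1/14}$, the right side is $2\delta^{1/28}$.

At dyadic level $a$, down to the mesh of $\mathcal T_n$, there are $\lesssim2^{2ka}$ pairs of neighboring grid points. Each increment has norm $\lesssim2^{-a/112}$. For $q>224k$, the norms of the largest increments at successive levels decrease geometrically. Chaining proves the remaining claims. ∎

Since $\sup_t|\beta(t)|\lesssim n'/n+\Psi_1$, Lemmas 1, 2, and 4 show that, in the actual model,

$$\Big\|\sup_{t\in\mathcal T}|\Delta(t)|\Big\|_8\le CA^C. \tag{B.3}$$

### C: Proof of Theorem 1

Fix $A$. Give the imputations independent multiplicities, ranks, and jitters, and write $\xi_l$ for the process of imputation $l$.

*Step 1: the local model.* The marks $(R,\epsilon,D)$ range over a compact set. Apply Lebesgue's differentiation theorem to $f(z)E\{\psi(R,\epsilon,D)\mid Z=z\}$, for a countable dense family of continuous functions $\psi$. For almost every $z$, the marked process $\{n^{1/2}(Z_j-z)\}$ then converges on bounded sets to a Poisson process $\{x_j\}$ of constant intensity $f(z)$, with marks drawn given $Z=z$. By (C2), the positions relative to $n^{1/2}z$ become $x_j+D_jh+\tau\zeta_j$ for respondents and $x_i+D_ig$ for recipients. Also, $\epsilon_j(t)=\epsilon_j+O(n^{-1/2})$.

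Shifting each point by a function of its marks preserves the law of this local process. This has three consequences.

(a) At a given $t$, there are almost surely no ties between distinct respondents and no distances equal to $M$. Truncated matches therefore converge jointly to their local versions, also along $t_n\to t$.

(b) The displacement $d$ from a recipient to its donor is symmetric, and $\Pr_z(|d|>s)\le C\exp\{-f_1(z)s^2/C\}$. It is independent of the donor's marks $(\epsilon,D,\zeta)$, which have their law among respondents at $z$. In particular, the donor's $\epsilon$ and $\zeta$ are centered.

(c) Let $\epsilon^{(l)}(u,h)$ be the residual imputed at position $u$ in imputation $l$. These fields are jointly stationary in $(u,h)$.

*Step 2: the drift.* By (C3), on $\{|d_i|\le M\}$, $\beta_i(t)$ converges in law to

$$\partial_\theta\mu^\top h+\partial_s\mu^\top(Dg+d-\tau\zeta_J).$$

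The terms in $d$ and $\zeta_J$ have mean zero on this event, by (b). The Mecke formula, (a), and dominated convergence give, uniformly in $t$,

$$E\beta^M(t)\to E\big[(1-R)\,{\Pr}_Z(|d|\le M)\,(\partial_\theta\mu^\top h+\partial_s\mu^\top Dg)\big].$$

By Lemma 3, $\beta^M(t)-E\beta^M(t)$ is $O(n^{-1/2})$ in every $L^q$, so its maximum over $\mathcal T_n$ vanishes. By Lemma 1, $\sup_t|\beta-\beta^M|$ has mean $O(1/M)$. Hence

$$\max_{\mathcal T_n}|\beta(t)-b_1^\top h-b_2^\top g|\to^p0. \tag{C.1}$$

The same argument shows that $n^{-1}\sum_iY_{J_i(t)}^2$ converges uniformly on $\mathcal T_n$ to $E\{(1-R)E(Y^2\mid Z,R=1)\}$. This also holds on $\mathcal T$ in the actual model, because rounding and coupling change only $o_p(n)$ donors.

*Step 3: covariances.* For $l\ne l'$, put $c_z(u,h)=E\{\epsilon^{(l)}(0,0)\epsilon^{(l')}(u,h)\}$. When $\tau=0$, averaging over multiplicities and ranks recovers the definition in Section 4.

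Split $E\{\xi_l^M(t)\xi_{l'}^M(t')\}$ into terms with one recipient and terms with two. Two recipients more than $2(M+2A_1)$ apart contribute zero, because their truncated residuals are independent and centered. With $t'-t=(h,g)$, the Mecke formula and Step 1 give the limit

$$E\Big[(1-R)\Big\{c_Z^M(Dg,h)+f_0(Z)\int c_Z^M(u,h)\,du\Big\}\Big]. \tag{C.2}$$

Truncating both residuals at $(|u|-C)/2$ makes them independent and centered. Thus $|c_z^M(u,h)|\le C\Pr_z\{|d|>(|u|-C)/2\}$ for all $M$. By (b), the integral of this bound, multiplied by $f_0(z)$, is bounded in $z$. We may therefore let $M\to\infty$ in (C.2). For $l=l'$, the same argument gives a limit that again depends only on $t'-t$.

In the local model, given the respondents, the count $K$ of an added respondent is Poisson. Its mean has the law of $r\mathcal V$. A disc of area $a$ contains $j$ points of a unit process with probability $e^{-a}a^j/j!$, which integrates to one over $a$, and these points carry $\Pi_j$ copies. Therefore $E(\mathcal V\mid W=w)=\kappa(w)$ and $E\mathcal V=1$. Conditioning on $\mathcal F_t$ gives

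$$E\xi_l^M(t)^2=n^{-1}E\sum_jK_j^M(t)^2\epsilon_j(t)^2.$$

Letting $n\to\infty$ and then $M\to\infty$, and using Lemma 4, we obtain

$$E\xi_l(t)^2\to E\{R\epsilon^2(r+\gamma_Hr^2)\}. \tag{C.3}$$

In particular, $\gamma_H$ is finite.

For a function $\chi$ of a unit and its multiplicities, let $\Lambda_n(\chi)=n^{-1/2}(\sum_j\chi_j-nE\chi)$. When a unit is added to the process, the other respondents' residuals remain conditionally centered. The Mecke formula thus gives

$$E\{\xi_l^M(t)\Lambda_n(\chi)\}=E\{\chi R\epsilon(t)K^M(t)\},$$

where $K^M(t)$ is the count of the added unit. Taking the same limits,

$$E\{\xi_l(t)\Lambda_n(\chi)\}\to E(\chi\chi_l),\qquad \chi_l=Rr\epsilon\,\kappa(W^{(l)}). \tag{C.4}$$

*Step 4: Gaussian limits.* Consider a linear combination of finitely many $\xi_l^M(t)$ and $\Lambda_n(\chi)$, with $\chi$ bounded. It is a sum over the $O(n)$ squares of Lemma 3. The centered summands have third absolute moments $O(n^{-3/2})$ and a dependency graph of degree at most eight.

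For a dependency graph of bounded degree and a sum of unit variance, Theorem 2.7 of Chen and Shao (2004) bounds the Kolmogorov distance from normality by a constant times the number of summands times their largest third absolute moment. The combination is therefore asymptotically normal, or negligible if its limiting variance is zero.

Approximation in $L^2$ removes the truncation and allows square-integrable $\chi$. With Lemma 4, the processes $\xi_l([\cdot])$ converge weakly in the uniform norm to continuous Gaussian processes $\xi_l^\infty$. This holds jointly with $\Lambda_n(\chi)\to^d\Lambda(\chi)$, where $E\{\Lambda(\chi)\Lambda(\chi')\}=E(\chi\chi')$.

*Step 5: substitution of the fitted parameters.* Let $G_l=\xi_l^\infty-\Lambda(\chi_l)$. By (C.4), these fields are independent of all the $\Lambda(\chi)$. They are jointly stationary. Since $L$ is arbitrary, they form an infinite exchangeable Gaussian sequence.

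Let $G_0(t)$ be the $L^2$ limit of their averages. Its covariance is the covariance between two different $G_l$, which is (C.2) with $M=\infty$, minus $E(Rr^2\epsilon^2)$. Its increments are no larger in $L^2$ than those of $G_1$, so it has a continuous version. The fields $G_l-G_0$ are uncorrelated with each other and with $G_0$, and hence independent.

Put $h_0=\Lambda(\varphi)$ and $h_l=\Lambda\{(W^{(l)}-1)\varphi\}$. The coupling of Lemma 2 changes the sums in (C4) by terms of variance $O(n^{-1/2})$. Thus the fitted local parameter $\hat t_l$ of MRM converges, jointly with the processes, to $t_l=(h_0+h_l,h_0)$. Use Lemma 2, (C.1), and the continuous mapping theorem, and let $A\to\infty$. This gives (4.2), with

$$N_0=\Lambda\{\phi+Rr\epsilon+(b_1+b_2)^\top\varphi\},\qquad G(h)=G_0(h_0+h,h_0),$$

$$N_l=\Lambda(\chi_l-Rr\epsilon)+b_1^\top h_l+(G_l-G_0)(t_l).$$

Condition on the $\Lambda$'s. By stationarity, $G$ is Gaussian with covariance (4.1), and the variables $(G_l-G_0)(t_l)$ are i.i.d. normal and independent of $G$. None of these laws depends on the conditioning. The remaining independence claims follow from $E(W-1)=E\{\kappa(W)-1\}=0$. The covariance of $h_l$ and $N_l$ is immediate, and (C.3) gives (4.3). The last statement of Step 2 gives $nU^{(l)}\to^pU_0$. ∎

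For the jittered procedure, $t_l=(h_0+h_l,h_0+h_l)$. The same proof gives (4.2) with $G(h)=G_0(h_0+h,h_0+h)$, and with $b_1+b_2$ in place of $b_1$ in (4.3).

### D: Proofs of Theorems 2 and 3

The main point is that standardization prevents $G$ from being constant.

**Lemma 5.** *For MRM, $\Gamma(h_1-h_2)<\Gamma(0)$ almost surely.*

*Proof.* Expanding (2.1) gives $n^{-1/2}\sum_i\{Z_i+E(D)\varphi(O_i)\}=o_p(1)$, so $Z=-E(D)\varphi$ almost surely. Hence $E(D)\Sigma E(D)^\top=V(Z)\ne0$, and $E(D)(h_1-h_2)\ne0$ almost surely. Fix any $h$ with $E(D)h\ne0$.

The function $h\mapsto\int c_z(u,h)\,du$ is a limit of normalized covariances of the integrals of $\bar\epsilon_z(\cdot,h)$ over growing squares. It is therefore positive semidefinite, and maximal at zero. By (4.1),

$$\Gamma(0)-\Gamma(h)\ge\frac12\int f_0(z)\,E\{\bar\epsilon_z(0,0)-\bar\epsilon_z(0,h)\}^2\,dz. \tag{D.1}$$

Add $X$ to the marks. Given the points and their covariates, the residuals are independent with positive variances. Also, $w_1>w_j$ for $j\ge2$. The expectation in (D.1) is thus positive whenever the move changes the point nearest to the origin with positive probability.

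By (C1), for $z$ in a set of positive $f_0$-measure, the law of $Dh$ given $Z=z$ and $R=1$ has a support point $y\ne0$. With positive probability, a large disc contains exactly two points, one near $0$ and one near $-y$, and both move by nearly $y$. Because $D$ is bounded, the other points stay far away. The nearest point then changes. ∎

In particular, $\Gamma(0)>0$. By Bochner's theorem, $\Gamma(h)=\int\exp(\mathrm i\,x^\top h)\,F(dx)$ for a nonzero finite measure $F$.

*Proof of Theorem 2.* Given the pairs $(N_l,h_l)$, the average of the $G(h_l)$ is centered normal with variance $L^{-2}\sum\Gamma_{ll'}$. This depends only on the differences $h_l-h_{l'}$, which are independent of the average of the $N_l$. The mixture representation follows.

We have $\sum\Gamma_{ll'}=\int|\sum_l\exp(\mathrm i\,x^\top h_l)|^2F(dx)$. For each $x$, the integrand is almost surely positive. Thus $V_L>0$ almost surely, and the limit is continuous.

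Let $L\ge2$. The variance $V_L$ is a continuous function of $(h_1,\dots,h_L)$. By Lemma 5, it is almost surely smaller than its value at the origin, which is a support point. It is therefore not constant, and the kurtosis $3E(V_L^2)/\{E(V_L)\}^2$ of the limit exceeds three. ∎

*Proof of Theorem 3.* Put $\Delta_l=n^{1/2}(\hat\mu^{(l)}-\mu_0)$. Split according to the size of $\hat t_l$, and use (B.3) and the Cauchy–Schwarz inequality. With the sum running over powers of two in $[2,n^{1/4}]$,

$$E\Delta_l^4\le C+\sum_ACA^{C}\Pr(|\hat t_l|>A/2)^{1/2}+Cn^2\Pr(|\hat t_l|>n^{1/4}/2).$$

This is bounded in $n$ by (C4).

Given the data, the $\Delta_l$ are i.i.d. Their sample mean and sample variance are therefore within $CL^{-1/2}$, in $L^2$, of their conditional mean and variance, uniformly in $n$. The same holds for the limit variables in (4.2), given $(N_0,G)$. Apply Theorem 1 with $L$ fixed, and then let $L\to\infty$. The conditional mean and variance converge jointly in law to $(N_0+\bar G,B)$. By the same bound, so do the sample mean and variance, for any $L_n\to\infty$. The bounded variables $nU^{(l)}$ converge in $L^1$ to $U_0$. This proves the stated convergence.

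The variable $\bar G$ is normal with variance $\bar\Gamma=\int\exp(-x^\top\Sigma x)F(dx)>0$. Let $\ell(h)=E(N_1\mid h_1=h)$ and $\tilde G=G-\bar G$. In the Hilbert space $L^2\{N(0,\Sigma)\}$,

$$B=v+2\langle\ell,\tilde G\rangle+\|\tilde G\|^2,$$

and $E\|\tilde G\|^2=\Gamma(0)-\bar\Gamma>0$ by Lemma 5. By the Karhunen–Loève expansion, $B$ is a constant plus a sum of quadratic polynomials in independent standard normal variables. At least one has a positive leading coefficient, so $B$ has a density.

The linear and quadratic terms are uncorrelated. The linear term has variance $4E(N_1N_2\Gamma_{12})$. The variance of the quadratic term is twice the second moment of the doubly centered kernel $\Gamma_{12}$. This gives $V(B)$.

For fixed $L\ge2$, the limit of $n\hat V_{MRM}$ has conditional mean $U_0+(1+1/L)B$ given $G$, so it is not constant either. Every sequence $L_n$ has a constant or a divergent subsequence, which proves the last claim. ∎

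### E: Proof of Theorem 4

The convergence part of the proof of Theorem 3 applies to the jittered procedure. Let $\Gamma_\tau(0)$ be the variance of its field, and let $v_\tau$ be its value of (4.3). Then

$$0\le\sigma_\tau^2-\sigma_0^2\le\Gamma_\tau(0),\qquad E\big\{(T_\tau-U_0)^{1/2}-v_\tau^{1/2}\big\}^2\le\Gamma_\tau(0).$$

For the limits as $\tau\to\infty$, it thus suffices to show that $\Gamma_\tau(0)\to0$.

The argument for (C.3), applied to two imputations at $t=0$, gives

$$\Gamma_\tau(0)=E\big[R\epsilon^2\{E_Z(K^{(1)}K^{(2)})-r^2\}\big].$$

Here $K^{(1)}$ and $K^{(2)}$ are the counts of an added respondent in the local model. Each has mean $r$ and second moment $r+\gamma_Hr^2$. The joint law of a count and its truncation does not depend on $\tau$, so the truncation error vanishes in $L^2$ as $M\to\infty$, uniformly in $\tau$.

A truncated count depends only on the added respondent's multiplicity and on the units within $2M$ of its position in that imputation. The added respondent's second jitter places it within $2M$ of any given point with probability at most $(2M/\tau)^2$. The expected number of units relevant to both counts is therefore $O(M^4/\tau^2)$. Replacing this common part of the Poisson process by an independent copy in the second count makes the truncated counts independent. It changes them with probability tending to zero. Their marginal laws are fixed and square integrable, so their product is uniformly integrable. Hence $E_z(K^{(1)}K^{(2)})\to r^2$, and $\Gamma_\tau(0)\to0$ by dominated convergence.

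Now suppose that both alternatives in (C5) hold. Then $\mu(Z)=m(X)$, $\pi(Z)=p(X)$, and $r=r(Z)$ for a bounded Lipschitz function $r(\cdot)$. Let $S_\theta=S(X;\theta)$ and $\delta_\theta=\mu(S_\theta;\theta)-m(X)$. By the definition of $\mu(\cdot;\theta)$, $E\{Rr(S_\theta)\delta_\theta\}=0$. Thus

$$E\{(1-R)\delta_\theta\}=E\big[R\{r(Z)-r(S_\theta)\}\delta_\theta\big]=O(|\theta-\theta^*|^2).$$

The gradient of the left side at $\theta^*$ is $b_1+b_2$, which therefore vanishes. Hence $\sigma_0^2=V_{\rm eff}$ and, by (4.3),

$$T=V\{m(X)\}+E\{\sigma^2(X)\}+E[R\epsilon^2\{r+(\gamma_H-1)r^2\}].$$

Since $p(r+r^2)=1/p-1$, this is (4.4). ∎
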